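\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restated}{Theorem \ref{thm:main}}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Convergence of Nash Equilibrium Constrained Bidding\\ via Residual Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash Equilibrium Constrained Bidding (NCB), due to \citet{mou}, computes the bidding factors of budget-constrained advertisers by a primal-dual iteration on an augmented Lagrangian. Its main guarantee is that the iterates converge once the penalty factor passes an explicit threshold. However, the existing proof is indirect: it differentiates an implicitly defined dual function and carries Lipschitz estimates through every layer of the auction. In this paper, we prove the guarantee from two elementary inequalities between consecutive iterates, which show that the constraint residual shrinks by a fixed factor in each round. The proof uses Taylor's theorem, the mean value inequality and a geometric series. It keeps the same penalty threshold and covers every dual step size that the original proof admits. It also removes the self-dominance assumption and gives a linear rate.
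\end{abstract}

\section{Introduction}
\label{sec:intro}
On an advertising platform, automated agents bid for the same impressions, so the spending of each agent depends on the bids of all the others. The NCB framework of \citet{mou} handles this coupling by maximizing welfare subject to one smoothed equilibrium equation per agent. The problem is solved by a multiplier method, and the Global Convergence Guarantee for that method (their Theorem~3.6) is the main theorem of the framework.

The existing proof views the method as gradient descent on a local dual function. It needs three lemmas, which draw on the L\'evy--Desplanques theorem, the envelope theorem, implicit differentiation, and Lipschitz bounds for allocations, prices, costs and constraints. The descent lemma is then applied. Two points remain unjustified at the end: the dual values are taken to be bounded below although no bound on the multipliers is given, and convergence is inferred from the fact that successive differences vanish.

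General results on multiplier methods offer other routes. However, the classical ones start from a saddle point or a regular solution, whose existence is not assumed here, and the recent nonconvex ones use Lyapunov functions and the Kurdyka--{\L}ojasiewicz inequality. Appendix~\ref{app:related} discusses these works and credits the ideas we take from them.

We instead follow a single quantity, the norm of the constraint residual. Specifically, concavity shows that its square drops by at least a multiple of the squared primal step. Stationarity expresses the multiplier as an explicit function of the bidding factors, so the primal step is at least a multiple of the residual. Hence the residual decays geometrically. No dual function appears, and neither the existence of an equilibrium nor a bound on the multipliers has to be shown first. The complete argument is Appendix~\ref{app:main}.

Moreover, we check that our step-size range contains the original one, and we give a two-agent market showing that its constant cannot be improved.

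\section{Preliminaries}
\label{sec:pre}
We use the model of \citet{mou}. There are $N\ge2$ agents and $K$ impressions. Agent $i$ has budget $B_i$, values impression $k$ at $v_{i,k}\in[0,V]$, and bids $b_{i,k}=\alpha_iv_{i,k}$, where the bidding factor $\alpha_i$ ranges over $[0,A]$. Norms are Euclidean for vectors and spectral for matrices.

\textbf{Auction Mechanism.}
For a temperature $\tau>0$, the winning probability and the price are
\begin{align}
p_{i,k}\triangleq\frac{e^{b_{i,k}/\tau}}{\sum_je^{b_{j,k}/\tau}},\qquad
m_{i,k}\triangleq\sum_{j\ne i}\frac{p_{j,k}}{1-p_{i,k}}\,b_{j,k}.
\end{align}
Welfare is $R\triangleq\sum_{i,k}p_{i,k}v_{i,k}$, and agent $i$ spends $C_i\triangleq\sum_kp_{i,k}m_{i,k}$. NCB maximizes $R$ subject to $h(\alpha)=0$, where $h_i$ is the function of \citet{fischer}, smoothed by a parameter $\epsilon>0$:
\begin{align}
h_i(\alpha)\triangleq\phi\big(B_i-C_i(\alpha),\,A-\alpha_i\big),\qquad
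\phi(x,y)\triangleq x+y-\sqrt{x^2+y^2+\epsilon}.
\end{align}
Both $R$ and $h$ are $C^\infty$ on $\mathbb R^N$. Let $J(\alpha)$ be the $N\times N$ Jacobian of $h$. A Karush--Kuhn--Tucker (KKT) point is a pair $(\alpha,\lambda)$ with $h(\alpha)=0$ and $\nabla R(\alpha)+J(\alpha)^T\lambda=0$.

\textbf{Primal-Dual Iteration.}
For $\rho>0$, put $L_\rho(\alpha,\lambda)\triangleq R(\alpha)+\ip{\lambda}{h(\alpha)}-\frac\rho2\|h(\alpha)\|^2$. Each round runs gradient ascent in $\alpha$ and then takes one dual step of size $\eta>0$. \citet{mou} assume that the ascent reaches a stationary point, so that for all $t\ge0$,
\begin{align}
\label{eq:iter}
\nabla_\alpha L_\rho(\alpha^{t+1},\lambda^t)=0,\qquad
\lambda^{t+1}=\lambda^t-\eta\,h(\alpha^{t+1}).
\end{align}
With $H_0\triangleq\nabla^2R+\sum_i\lambda_i\nabla^2h_i$ and $H_1\triangleq\sum_ih_i\nabla^2h_i$, the chain rule gives
\begin{align}
\label{eq:deriv}
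\nabla_\alpha L_\rho=\nabla R+J^T(\lambda-\rho h),\qquad
\nabla^2_{\alpha\alpha}L_\rho=H_0-\rho\,(J^TJ+H_1).
\end{align}

\textbf{The Original Guarantee.}
Let $\Lambda_{H_0}$ be the largest eigenvalue of $H_0$, or any upper bound on it, and let the constant $\bar H_1$ bound $\|H_1\|$. Theorem~3.6 of \citet{mou} asserts that the sequence in Eq.~\eqref{eq:iter} converges if the market is \emph{self-dominant}, meaning $\partial C_i/\partial\alpha_i>\sum_{j\ne i}|\partial C_i/\partial\alpha_j|$ for all $i$, and
\begin{align}
\label{eq:threshold}
\sigma_{\min}^2(J(\alpha))>\bar H_1,\qquad
\rho>\frac{\Lambda_{H_0}}{\sigma_{\min}^2(J(\alpha))-\bar H_1}.
\end{align}
The statement leaves the range of the variables and the step size implicit, and the proof (their Appendix~G) supplies them. It takes $\alpha\in[0,A]^N$, uses uniform bounds
\begin{align}
\label{eq:bounds}
\|\nabla^2_{\alpha\lambda}L_\rho\|=\|J\|\le L_c,\qquad
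\|(\nabla^2_{\alpha\alpha}L_\rho)^{-1}\|\le1/\mu,
\end{align}
and requires
\begin{align}
\label{eq:oldstep}
\eta<\frac{2\mu}{GL_c},\qquad G\triangleq2N\Big(1+KV+\frac{AKV^2}{\tau}\Big).
\end{align}
We treat these conventions as part of the theorem. Example~\ref{ex} shows that some bound on $\eta$ is necessary.

\section{Residual Contraction}
\label{sec:method}
This section states our results. Section~\ref{sec:approach} presents the two inequalities behind the proof, and Section~\ref{sec:analysis} gives the theorem and compares it with the original guarantee.

\textbf{Problem Formulation.}
We impose the original conditions only on a region that contains the run, and only for the multipliers that occur in it.

\begin{assumption}[Penalty Threshold]
\label{as}
The iterates $\alpha^t$, $t\ge1$, lie in a compact convex set $D$, and Eqs.~\eqref{eq:threshold} and~\eqref{eq:bounds} hold for all $\alpha\in D$ and $\lambda\in\{\lambda^t:t\ge0\}$.
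\end{assumption}

The original setting is $D=[0,A]^N$, or a smaller region of this box. Note that Eq.~\eqref{eq:bounds} merely names constants when $\Lambda_{H_0}$ is a single number: one can take $\mu=\rho(\min_D\sigma^2_{\min}(J)-\bar H_1)-\Lambda_{H_0}>0$, by Eq.~\eqref{eq:concave} below. We write $M\triangleq\sup_D\|J\|\le L_c$.

\subsection{Theoretical Approach}
\label{sec:approach}
For $t\ge1$, denote the residual by $u_t\triangleq h(\alpha^t)$ and the length of the primal step by $s_t\triangleq\|\alpha^{t+1}-\alpha^t\|$. The proof compares them in both directions.

\begin{tcolorbox}
\textbf{(1) A long step reduces the residual:}
\[
\|u_t\|^2-\|u_{t+1}\|^2\ge\big(2\mu/\eta-M^2\big)\,s_t^2 .
\]
\textbf{(2) A large residual forces a long step:} for a constant $\kappa$ independent of $t$,
\[
\eta\|u_t\|\le\kappa\,s_t .
\]
\end{tcolorbox}

The first inequality comes from adding the optimality inequalities of two consecutive rounds. The second holds because NCB has exactly one constraint per variable. The Jacobian is then square and invertible, so the stationarity equation, which is linear in $\lambda$, can be solved for $\lambda$ in closed form. The original proof solves the same equation for $\alpha$, which can only be done implicitly.

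\subsection{Theoretical Convergence Analysis}
\label{sec:analysis}

\begin{theorem}[Global Linear Convergence]
\label{thm:main}
Let $\{(\alpha^t,\lambda^t)\}$ satisfy Eq.~\eqref{eq:iter} and Assumption~\ref{as}, and let $0<\eta<2\mu/M^2$. Then the sequence converges to a KKT point $(\alpha^*,\lambda^*)$. Moreover, there is $q\in(0,1)$ such that $\|h(\alpha^{t+1})\|\le q\|h(\alpha^t)\|$ for all $t\ge1$, and $\|\alpha^t-\alpha^*\|+\|\lambda^t-\lambda^*\|=\mathcal O(q^t)$.
\end{theorem}

We prove this in Appendix~\ref{app:main}. In particular, $\mathcal O(\log(1/\delta))$ rounds bring the residual below $\delta$, with a constant that depends on the instance. The next lemma plays no role in that proof. It only confirms that no original step size is lost, and it is verified in Appendix~\ref{app:step}.

\begin{lemma}[Step-Size Comparison]
\label{lem:step}
If $D\subseteq[0,A]^N$, then $M\le G$. Hence Eq.~\eqref{eq:oldstep} implies $\eta<2\mu/M^2$.
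\end{lemma}

Theorem~\ref{thm:main} therefore contains the original guarantee, and it does not assume self-dominance. This matters, since self-dominance never holds on the entire box: at $\alpha=0$ all prices vanish and $\partial C_i/\partial\alpha_i=0$.

One may also read the original conditions as holding on all of $\mathbb R^N$, or only along the branch of local maximizers that defines the local dual function. The same two inequalities handle both cases, as shown in Appendix~\ref{app:domains}.

\begin{proposition}[Other Domains]
\label{prop:domains}
Theorem~\ref{thm:main} remains true under either of the following changes to Assumption~\ref{as}.
\begin{itemize}
\item[(i)] The set $D$ is closed and convex, possibly unbounded, and $\inf_D\sigma^2_{\min}(J)>\bar H_1$.
\item[(ii)] The set $D$ is compact, possibly nonconvex, and $J$ is invertible on $D$. The iterates are $\alpha^{t+1}=a(\lambda^t)$, where $a(\lambda)\in D$ is a stationary point of $L_\rho(\cdot,\lambda)$ and $a$ is $C^1$ on each segment $[\lambda^t,\lambda^{t+1}]$. Eqs.~\eqref{eq:threshold} and~\eqref{eq:bounds} are required only at the pairs $(a(\lambda),\lambda)$ along these segments.
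\end{itemize}
\end{proposition}

\textbf{Illustrative Example.}
A small market shows that the hypotheses can be met and that the step size must be restricted.

\begin{example}[Details in Appendix~\ref{app:example}]
\label{ex}
Let $N=2$, $K=1$, $v_{1,1}=v_{2,1}=1$, $\tau=1/2$, $A=2$ and $B_1=B_2=(1+\epsilon)/2$. Fix any $\rho>0$. On a small neighborhood of $(\alpha,\lambda)=((1,1),0)$, self-dominance and Eq.~\eqref{eq:threshold} hold, and $2\mu/M^2$ is arbitrarily close to $2\rho$. For $\eta=2\rho$, the iteration has a cycle of length two in this neighborhood. Thus the factor $2$ in Theorem~\ref{thm:main} cannot be increased.
\end{example}

\textbf{Scope of the Guarantee.}
Under Assumption~\ref{as}, the function $\frac12\|h\|^2$ has Hessian $J^TJ+H_1\succ0$ on $D$, so $\alpha^*$ is the only zero of $h$ in $D$. Like the original guarantee, the theorem therefore does not compare the welfare of distinct equilibria.

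\section{Conclusions}
We proved the global convergence of NCB by showing that its constraint residual contracts in every round. Two inequalities between consecutive iterates replace the analysis of the dual function. They give convergence of the whole sequence, the KKT property of the limit and a linear rate together, at the original penalty threshold and without self-dominance.

\appendix

\section{Related Works}
\label{app:related}
The works below are cited for credit and comparison. None of their results is used as a step in our proofs.

\subsection{Convergence of NCB}
The model, the algorithm and the threshold in Eq.~\eqref{eq:threshold} belong to \citet{mou}, whose proof is the only earlier one we know of. The observation that the threshold makes $L_\rho$ concave is also theirs (Lemma~G.2), and we redo its one-line computation in Eq.~\eqref{eq:concave}. The rest of their convergence argument is not needed. Lemma~\ref{lem:step} is a shorter form of their auction estimates.

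\subsection{Classical Multiplier Methods}
For $\eta=\rho$, Eq.~\eqref{eq:iter} is the method of \citet{hestenes} and \citet{powell}. Its rate was analyzed by \citet{b75,b76}, starting from a solution that satisfies second-order conditions. For general $\eta$, it is Uzawa's method \citep{ahu} applied to $L_\rho$. The standard analysis of that method \citep[Chapter~VII]{et} is the closest precedent for our Step~1: it adds two optimality inequalities and arrives at a step-size bound of the form $2\mu/M^2$. However, it compares an iterate with a saddle point that must be known to exist. We compare two consecutive iterates and obtain the KKT point as their limit.

\subsection{Residual Monotonicity and Multiplier Bounds}
It is well known that gradient descent on a smooth convex function, with a suitable step size, does not increase the gradient norm; see \citet[Appendix~A]{rgp} and \citet{glg}. Eq.~\eqref{eq:drop} is that computation for the dual gradient, written in primal variables and with the remainder kept. \citet{hy} use a similar monotonicity for the alternating direction method.

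Writing the multiplier as a function of the primal variable goes back to \citet{fletcher}. Bounding multiplier increments by primal increments, as in our Step~2, is standard in nonconvex Lagrangian methods; see \citet{bst} and \citet[Lemma~2.8]{liu}. Those works treat other algorithms on more general problems, and they reach convergence of the whole sequence through the Kurdyka--{\L}ojasiewicz inequality. Our contribution is the observation that, under Eq.~\eqref{eq:threshold}, these two familiar estimates alone give a contraction.

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{restated}[Global Linear Convergence]
Under Eq.~\eqref{eq:iter} and Assumption~\ref{as}, if $0<\eta<2\mu/M^2$, then $\|h(\alpha^t)\|$ contracts by a factor $q\in(0,1)$ for $t\ge1$, and $(\alpha^t,\lambda^t)$ converges to a KKT point at rate $\mathcal O(q^t)$.
\end{restated}

\begin{proof}
Since $\sigma^2_{\min}(J)>\bar H_1\ge0$, the matrix $J$ is invertible on $D$. For $\alpha\in D$, $\lambda\in\{\lambda^t\}$ and a unit vector $x$, Eqs.~\eqref{eq:deriv} and~\eqref{eq:threshold} give
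\begin{align}
\label{eq:concave}
x^T\nabla^2_{\alpha\alpha}L_\rho\,x\le\Lambda_{H_0}-\rho\big(\sigma^2_{\min}(J)-\bar H_1\big)<0 .
\end{align}
By Eq.~\eqref{eq:bounds}, it follows that $\nabla^2_{\alpha\alpha}L_\rho\preceq-\mu I$. Fix $t\ge1$, and recall that $u_t=h(\alpha^t)$, $s_t=\|\alpha^{t+1}-\alpha^t\|$ and $\lambda^{t-1}-\lambda^t=\eta u_t$.

\textbf{(1) A long step reduces the residual.}
The points $\alpha^t$ and $\alpha^{t+1}$ are stationary for $\lambda^{t-1}$ and $\lambda^t$, respectively. Taylor's theorem on the segment between them gives
\begin{align*}
L_\rho(\alpha^t,\lambda^{t-1})-L_\rho(\alpha^{t+1},\lambda^{t-1})\ge\tfrac\mu2s_t^2,\qquad
L_\rho(\alpha^{t+1},\lambda^t)-L_\rho(\alpha^t,\lambda^t)\ge\tfrac\mu2s_t^2 .
\end{align*}
When we add these, the welfare and penalty terms cancel, leaving
\begin{align}
\label{eq:sum}
\eta\ip{u_t}{u_t-u_{t+1}}=\ip{\lambda^{t-1}-\lambda^t}{u_t-u_{t+1}}\ge\mu s_t^2 .
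\end{align}
Also $\|u_t-u_{t+1}\|\le Ms_t$ by the mean value inequality. Hence, with $c\triangleq2\mu/\eta-M^2>0$,
\begin{align}
\label{eq:drop}
\|u_t\|^2-\|u_{t+1}\|^2=2\ip{u_t}{u_t-u_{t+1}}-\|u_t-u_{t+1}\|^2\ge c\,s_t^2 .
\end{align}

\textbf{(2) A large residual forces a long step.}
By Eq.~\eqref{eq:deriv}, stationarity of $\alpha^t$ says that
\begin{align*}
\lambda^{t-1}=\Phi(\alpha^t),\qquad\text{where}\quad\Phi\triangleq\rho h-(J^T)^{-1}\nabla R .
\end{align*}
The map $\Phi$ is smooth near the compact set $D$, so it is $\kappa$-Lipschitz on $D$ for some $\kappa$, which we may take larger than $\eta\sqrt c$. Therefore
\begin{align}
\label{eq:force}
\eta\|u_t\|=\|\lambda^{t-1}-\lambda^t\|=\|\Phi(\alpha^t)-\Phi(\alpha^{t+1})\|\le\kappa\,s_t .
\end{align}

\textbf{(3) Conclusion.}
Eqs.~\eqref{eq:drop} and~\eqref{eq:force} give $\|u_{t+1}\|\le q\|u_t\|$ with $q\triangleq\sqrt{1-c\eta^2/\kappa^2}\in(0,1)$. By Eq.~\eqref{eq:drop} again, $s_t\le\|u_t\|/\sqrt c=\mathcal O(q^t)$. Summing the geometric series, $\alpha^t$ converges to some $\alpha^*\in D$ at rate $\mathcal O(q^t)$. Then $\lambda^t=\Phi(\alpha^{t+1})$ converges to $\lambda^*\triangleq\Phi(\alpha^*)$ at the same rate. Finally, $h(\alpha^*)=\lim u_t=0$, so $\lambda^*=\Phi(\alpha^*)$ reads $\nabla R(\alpha^*)+J(\alpha^*)^T\lambda^*=0$.
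\end{proof}

\section{Proof of Lemma \ref{lem:step}}
\label{app:step}
\begin{proof}
Fix an impression, omit its index, and write $\partial_j$ for $\partial/\partial\alpha_j$. We have $\partial_im_i=0$, and
\begin{align*}
\partial_jp_i=\frac{p_iv_j}{\tau}(\delta_{ij}-p_j)\quad(\text{all }j),\qquad
\partial_jm_i=\frac{p_jv_j}{1-p_i}\Big(1+\frac{b_j-m_i}{\tau}\Big)\quad(j\ne i).
\end{align*}
On $[0,A]^N$, all bids and prices lie in $[0,AV]$. Since $|\delta_{ij}-p_j|\le1-p_i$ for every $j$,
\begin{align*}
|\partial_j(p_im_i)|\le(1-p_i)\frac{AV^2}{\tau}+p_iV\Big(1+\frac{AV}{\tau}\Big)\le V+\frac{AV^2}{\tau}.
\end{align*}
Both partial derivatives of $\phi$ lie in $[0,2]$. Summing over impressions, we get $|\partial_jh_i|\le2(|\partial_jC_i|+1)\le G/N$. The Frobenius norm of $J$ is thus at most $G$, so $M\le G$. Together with $M\le L_c$, this gives $2\mu/(GL_c)\le2\mu/M^2$.
\end{proof}

\section{Proof of Proposition \ref{prop:domains}}
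\label{app:domains}
\begin{proof}
(i) Step~1 of Appendix~\ref{app:main} does not use compactness, so all $\alpha^t$ with $t\ge1$ lie in $S\triangleq\{\alpha\in D:\|h(\alpha)\|\le\|u_1\|\}$. The function $\frac12\|h\|^2$ is strongly convex on $D$, because its Hessian satisfies $J^TJ+H_1\succeq(\inf_D\sigma^2_{\min}(J)-\bar H_1)I$. Hence $S$ is compact and convex, and Theorem~\ref{thm:main} applies with $S$ in place of $D$.

(ii) The curve $\gamma(\theta)\triangleq a(\lambda^t+\theta\eta u_t)$, $0\le\theta\le1$, runs from $\alpha^{t+1}$ to $\alpha^t$ inside $D$. Redefine $s_t$ as its length, so that $\|\alpha^{t+1}-\alpha^t\|\le s_t$ and $\|u_t-u_{t+1}\|\le Ms_t$. Differentiating the stationarity equation along the curve gives $\eta J^Tu_t=-\nabla^2_{\alpha\alpha}L_\rho\,\gamma'$. As before, $\nabla^2_{\alpha\alpha}L_\rho\preceq-\mu I$ there, so taking the inner product with $\gamma'$ yields
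\begin{align*}
\eta\ip{u_t}{(h\circ\gamma)'}\ge\mu\|\gamma'\|^2 .
\end{align*}
Integration over $[0,1]$ and the Cauchy--Schwarz inequality give Eq.~\eqref{eq:sum}. The rest of Appendix~\ref{app:main} applies unchanged, since a locally Lipschitz map is Lipschitz on every compact set.
\end{proof}

\section{Illustrative Example}
\label{app:example}
In Example~\ref{ex}, we have $R\equiv1$, $C_1=p_1\alpha_2$ and $C_2=p_2\alpha_1$. At $\alpha^\circ\triangleq(1,1)$, direct substitution gives
\begin{align*}
C_i=\tfrac12,\qquad\partial_jC_i=\tfrac12\delta_{ij},\qquad h_i=\phi(\tfrac\epsilon2,1)=0,\qquad J=-wI,\quad w\triangleq\frac{1+\epsilon}{2+\epsilon}.
\end{align*}
At $(\alpha^\circ,0)$ we also have $H_0=H_1=0$ and $\nabla^2_{\alpha\alpha}L_\rho=-\rho w^2I$. Let $D$ be the closed ball of radius $r$ about $\alpha^\circ$, restrict to $\|\lambda\|\le r$, and take the best constants on this set. By continuity, self-dominance and Eq.~\eqref{eq:threshold} hold for small $r$, and $2\mu/M^2\to2\rho$ as $r\to0$.

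By the inverse function theorem, for small $\lambda^0\ne0$ there are points $a^\pm$ within $r/3$ of $\alpha^\circ$ such that $\rho h(a^\pm)=\pm\lambda^0$. Since $\nabla R=0$, the point $a^\pm$ is stationary for $L_\rho(\cdot,\pm\lambda^0)$. With these primal iterates and $\eta=2\rho$, Eq.~\eqref{eq:iter} becomes $\lambda^{t+1}=-\lambda^t$. The sequence alternates between $a^+$ and $a^-$ and does not converge.

This cycle is also the one that gradient ascent produces from $\alpha^0=a^-$. Indeed, the ball of radius $2r/3$ about $a^\pm$ lies in $D$ and contains $a^\mp$. On this ball, a sufficiently small gradient step for the strongly concave function $L_\rho(\cdot,\pm\lambda^0)$ is a contraction with fixed point $a^\pm$.

\end{document}
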